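\documentclass[11pt]{article}
\usepackage[text={6.5in,9in},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\mypara}[1]{\smallskip\noindent\textbf{#1.}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{claim}{Claim}

\begin{document}
\title{What Do Conflict Graphs Cost When Interference Stops Fading?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conflict graphs are known to approximate SINR feasibility within a nearly constant factor, provided that the path-loss exponent $\alpha$ exceeds the dimension $m$ of the space. This leaves out free-space propagation in the plane, where $\alpha=m=2$. We ask what graphs can achieve at this critical exponent.

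We consider $n$ links in $\R^m$, with unrestricted power control and a fixed threshold $\beta\ge1$. We allow any graph on the links whose independent sets are feasible, and charge it the largest chromatic number of a feasible set. For $\alpha=m$, we show that the worst-case cost of the best graph is doubly logarithmic: it is $\Omega(\log\log n)$ and $O((\log\log n)^{5/2})$. The distance-based graphs of Halld\'orsson and Tonoyan cost $\Omega(\log n/\log\log n)$ in this setting. Our graphs are random and depend on the whole instance, and the upper bound is an existence result.

For $1\le\alpha<m$ the cost jumps to $(\log n)^{\Theta(1)}$. For links of nearly equal length we determine both exponents: the cost is $(\log\log n)^{1-o(1)}$ when $\alpha=m$, and $(\log n)^{1-o(1)}$ when $\alpha<m$.
\end{abstract}

\section{Introduction}

\mypara{Fading}
In the SINR model, a set of wireless links is \emph{feasible} if its senders can choose powers so that every receiver hears its own sender well above the sum of all the others. This is a constraint on sets, but Halld\'orsson and Tonoyan \cite{HT15} showed that it is nearly a constraint on pairs. They define graphs $\cG_f$, in which two links are adjacent when they are close relative to their lengths. For a suitable $f$, every independent set is feasible and every feasible set can be colored with $O(\log^*\Delta)$ colors. Here $\Delta$ is the ratio of the largest length to the smallest.

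Their argument needs \emph{fading}: the path-loss exponent $\alpha$ must exceed the dimension $m$. Their function $f$ is $\log^{2/(\alpha-m)}x$, up to a constant, and it has no limit as $\alpha$ approaches $m$. At $\alpha=m$, each of about $\log n$ distance scales can contribute the same amount of interference. This borderline case includes the inverse-square law in the plane.

\mypara{Graphs without fading}
Do graphs fail at $\alpha=m$, or only these particular graphs? Following \cite{HT17}, call a graph $G$ on a set $L$ of links a \emph{refinement} if all its independent sets are feasible. Its \emph{tightness} is the maximum of $\chi(G[S])$ over feasible sets $S\subseteq L$. A refinement of tightness $\rho$ preserves, within a factor $\rho$, the optimal schedule length of every subset of $L$ and the maximum weight of a feasible set under every weighting. The \emph{price} of graphs is the tightness of the best refinement, maximized over all sets of at most $n$ links. We do not restrict how the graph is formed.

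The cost in \cite{HT15} is measured differently, against a second graph in which all feasible sets are independent. Such a graph can record only infeasible pairs. At $\alpha=m$, a grid with no infeasible pair can require $\Omega(\log n)$ slots (Lemma~\ref{L:grid}), so we compare with the feasible sets directly. Our lower bounds apply to both measures; our upper bounds concern tightness.

\mypara{Our results}
Throughout, $\alpha\ge1$, the dimension $m$ and the threshold $\beta\ge1$ are constants, and powers are unrestricted.

At $\alpha=m$ the graphs $\cG_f$ do fail. Even if $f$ may depend on $n$, their tightness is $\Omega(\log n/\log\log n)$ (Proposition~\ref{P:gf}). Our main result is that other graphs do exponentially better, and that a doubly logarithmic loss is unavoidable.

\begin{theorem}\label{T:main}
For $\alpha=m$, the price of graphs in $\R^m$ is $\Omega(\log\log n)$ and $O((\log\log n)^{5/2})$.
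\end{theorem}

The upper bound does not depend on $\Delta$, and it holds in every metric that satisfies the packing condition (P) of Sec.~\ref{S:defs}. The instances in the lower bound have $\Delta\le n$, so the $O(\log^*\Delta)$ bound does not extend to $\alpha=m$ with any choice of graphs.

We do not determine the exponent of $\log\log n$ for arbitrary lengths. We do determine it for \emph{equilength} sets, whose lengths differ by a factor of at most $2$.

\begin{theorem}\label{T:equi}
For $\alpha=m$, the price of graphs for equilength sets in $\R^m$ is $O(\log\log n)$ and $\Omega(\log\log n/(\log\log\log n)^2)$.
\end{theorem}

As soon as $\alpha$ drops below $m$, the price grows exponentially.

\begin{theorem}\label{T:sub}
For $\alpha<m$, the price of graphs in $\R^m$ is $\Omega(\log n/(\log\log n)^2)$, even for links of equal length. In every metric, it is $O(\log n)$ for equilength sets and $O(\log^2n)$ in general.
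\end{theorem}

The price therefore has three regimes:
\begin{center}
\begin{tabular}{lccc}
 & $\alpha>m$ & $\alpha=m$ & $\alpha<m$\\ \hline
equilength & $O(1)$ \cite{H12} & $(\log\log n)^{1-o(1)}$ & $(\log n)^{1-o(1)}$\\
arbitrary lengths & $O(\log^*\Delta)$ \cite{HT15} & $(\log\log n)^{\Theta(1)}$ & $(\log n)^{\Theta(1)}$
\end{tabular}
\end{center}
Our upper bounds show that good graphs exist. We do not claim efficient algorithms for constructing or coloring them.

\mypara{Related work}
The closest work is \cite{HT15} and its extensions to non-uniform rates \cite{HT17,HT18}. Their upper bounds assume fading. Their lower bounds assume that adjacency is a scale-free function of the two links concerned, and our graphs are not of this kind. Halld\'orsson \cite{H12} showed that unit-disc graphs capture equilength sets under fading, and noted that the underlying packing lemma fails in the plane for $\alpha\le2$. Avin et al.\ \cite{ALPP} found a threshold at $\alpha=2$ for a different quantity, the number of slots needed to connect a grid with uniform power. We know of no earlier bounds on the tightness of arbitrary graphs at the critical exponent.

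We borrow several ideas. Our sufficient condition for feasibility is Kesselheim's \cite{K11}, with the observation that his proof works for any order of the links. The resulting energy condition resembles the testing conditions for trace inequalities \cite{KS86}. The use of random graphs that are globally hard but locally easy to color goes back to Erd\H{o}s \cite{E62}. The equilength lower bound is a local-versus-global statement of the kind studied by Alon and Sudakov \cite{AS07}, and it uses a theorem of Alon \cite{A96} and the method of Kleitman and Winston \cite{KW82}.

\mypara{Roadmap}
Sec.~\ref{S:defs} gives definitions, and Sec.~\ref{S:energy} relates feasibility to energy. Sec.~\ref{S:upper} proves the upper bounds at the critical exponent. Sec.~\ref{S:general} treats general metrics, and Sec.~\ref{S:limits} contains all the lower bounds.

\section{Definitions: Links, Feasibility, Graphs}\label{S:defs}

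\mypara{Links}
Link $i$ has a sender $s_i$ and a receiver $r_i$ in a metric space with distance $d$. Its length is $l_i=d(s_i,r_i)>0$. We write $d(i,j)$ for the least distance between a node of $i$ and a node of $j$, and we put $D=d^\alpha$, both for points and for links. Logarithms are to base $2$.

The \emph{size} of link $i$ is $w_i=l_i^\alpha$, and its \emph{class} is $t(i)=\lfloor\log w_i\rfloor$. We put $\omega_i=2^{t(i)}$, and write $w(T)$ and $\omega(T)$ for the sums over a set $T$. The \emph{influence} of $i$ on $j$ is $I(i,j)=w_i/D(i,j)$.

\mypara{Feasibility}
Given a noise level $N_0\ge0$, a set $S$ is feasible if there are powers $P_i>0$ such that
\[
\frac{P_i}{w_i}\ge\beta\Big(N_0+\sum_{j\in S\setminus\{i\}}\frac{P_j}{D(s_j,r_i)}\Big)\qquad\text{for all }i\in S.
\]
Subsets of feasible sets are feasible. Links $i,j$ are \emph{$f$-independent} if $d(i,j)>l_{\min}f(l_{\max}/l_{\min})$, where $l_{\min}\le l_{\max}$ are their lengths. The graph $\cG_f$ joins the pairs that are not $f$-independent. A set is \emph{$2$-independent} if all its pairs are $f$-independent for $f\equiv2$.

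\begin{fact}[{\cite[Thms.~5 and 6]{HT15}}]\label{F:split}
In every metric, a feasible set is a union of $O(1)$ sets that are $2$-independent.
\end{fact}

\mypara{Packing}
The following condition holds in $\R^m$ whenever $m\le\alpha$.
\begin{quote}
(P) For $0<R'\le R$, a ball $\{y:D(x,y)\le R\}$ contains $O(R/R')$ points whose mutual $D$-distances are at least $R'$.
\end{quote}

\mypara{Graphs}
If the vertices of a graph can be ordered so that each has at most $r$ later neighbors, then $r+1$ colors suffice. In particular, $O(r)$ colors suffice if every vertex set $T$ spans $O(r|T|)$ edges. We also use a standard tail bound: a sum of independent indicators with mean at most $\pi$ reaches an integer $y\ge1$ with probability at most $(3\pi/y)^y$.

\section{Feasibility and Energy}\label{S:energy}

The results of this section hold in every metric. Define the \emph{energy} of a set $T$ as
\[
E(T)=\sum_{i,j\in T,\ i\ne j}\frac{w_iw_j}{D(i,j)}.
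\]
Random edges can control an average of this kind, but not the influence on each individual link. We therefore need Kesselheim's condition without the requirement that links be ordered by length. Put $\varepsilon=1/(32\beta^23^\alpha)$.

\begin{lemma}\label{L:order}
If $S$ can be ordered so that $\sum_{j<i}I(j,i)\le\varepsilon$ for every $i\in S$, then $S$ is feasible.
\end{lemma}
\begin{proof}
Give the last link power $1$. Going backwards, put $P_j=2\beta w_j\sum_{k>j}P_k/D(s_k,r_j)$. The interference at $r_i$ from later links is then at most $P_i/(2\beta w_i)$. The interference from earlier links is
\[
B_i=2\beta\sum_{j<i}\sum_{k>j}\frac{P_kw_j}{D(s_k,r_j)D(s_j,r_i)}.
\]
For $j<i$ we have $l_j\le d(j,i)\le d(s_j,r_i)$, and so $d(s_k,r_i)\le3\max\{d(s_k,r_j),d(s_j,r_i)\}$. Hence each term of the double sum is at most $3^\alpha(I(j,k)+I(j,i))P_k/D(s_k,r_i)$. Summing first over $j$ gives
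\[
B_i\le4\beta3^\alpha\varepsilon\sum_{k\in S}\frac{P_k}{D(s_k,r_i)}\le\frac1{8\beta}\Big(B_i+\frac{3P_i}{2w_i}\Big).
\]
Thus $B_i\le P_i/(4\beta w_i)$, and the total interference is at most $3P_i/(4\beta w_i)$. Scaling all powers up overcomes the noise.
\end{proof}

\begin{corollary}\label{C:energy}
If $E(T)\le\varepsilon w(T)$ for every $T\subseteq S$, then $S$ is feasible.
\end{corollary}
\begin{proof}
Since $E(T)=\sum_{i\in T}w_i\sum_{j\in T\setminus\{i\}}I(j,i)$, some link of $T$ receives influence at most $\varepsilon$ from the others. Put it last and repeat.
\end{proof}

We next give two necessary conditions. Call a pair $i,j$ \emph{far} if $d(i,j)\ge\max\{l_i,l_j\}$. All pairs in a $2$-independent set of a single class are far.

\begin{lemma}\label{L:far}
If $T$ is feasible, the far pairs contribute at most $3^\alpha w(T)$ to $E(T)$.
\end{lemma}
\begin{proof}
A far pair has $d(s_j,r_i)\le3d(i,j)$. So the SINR condition at $i$ gives $\sum_j(P_j/P_i)w_i/D(i,j)\le3^\alpha$, where $j$ ranges over the links far from $i$. Multiply by $w_i$, sum over $i$, and use $(P_j/P_i)w_i^2+(P_i/P_j)w_j^2\ge2w_iw_j$.
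\end{proof}

\begin{lemma}\label{L:near}
Let $j\notin S$, let $S\cup\{j\}$ be feasible, and suppose that $d(s_j,r_i)\le2l_j$ for all $i\in S$. Then $\sum_{i\in S}w_i/D(s_i,r_j)\le2^\alpha$.
\end{lemma}
\begin{proof}
The SINR condition at $i$ gives $P_i\ge2^{-\alpha}w_iP_j/w_j$. Substitute this into the condition at $j$.
\end{proof}

\section{Capturing Feasibility at the Critical Exponent}\label{S:upper}

In this section we assume (P) and prove the upper bounds of Thms.~\ref{T:main} and~\ref{T:equi}.

The idea is easiest to see for a grid of equal links. A set that is spread over the grid becomes infeasible at density about $1/\log n$. Specifying such a set takes only $O(\log\log n)$ bits per link. Random edges, with probabilities $O(\log\log n)$ times the influences, should therefore hit every such set and leave feasible sets sparse.

Arbitrary lengths bring two difficulties. First, a single long link is sensitive to very many short links near its endpoints. We handle this with a graph $\cG_f$. Second, short links can be so numerous that sets of tiny density, which have long descriptions, span many random edges. We peel such sets off in rounds, at densities that decrease doubly exponentially.

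\mypara{Parameters}
Let $A$ be a large constant. We assume that $n$ is large in terms of $A$, since otherwise the complete graph will do. Let $H$ be the least power of two with $H\ge2\log n+2$, and let $q=\log H=\Theta(\log\log n)$.

We treat two cases together. In the \emph{general case}, $\lambda=A\sqrt q$. In the \emph{single-class case}, all links have the same class and $\lambda=A$. In both cases put
\[
K=\sqrt q,\qquad g=\lceil\log\lambda\rceil+1,\qquad\gamma=2^{g+2},\qquad\kappa_a=10q^a\ \ (a\ge1),\qquad\Lambda=20\lambda\kappa_1.
\]
Note that $g\le\log q$ and $\gamma\ge2^\alpha$. An equilength set has $O(1)$ classes. We can treat them separately and join links of different classes by edges, so the single-class case suffices for Thm.~\ref{T:equi}.

\subsection{Cells and Loads}

For each class $t$, choose a maximal set of senders of that class with mutual $D$-distances at least $2^t$. Call these points, labeled with $t$, the \emph{sites} of class $t$. Assign each link to a site of its class at $D$-distance less than $2^t$ from its sender. Links with the same site have $d(i,j)<2l_{\min}$. The link sets that we analyze contain no such pair, and we identify them with their sets of sites.

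We group the sites at each \emph{level} $k=0,\dots,q-1$, writing $u=2^k$ throughout. A \emph{block} consists of the classes in $[\tau-u,\tau)$, where $\tau$ is a multiple of $u$. Its \emph{scale} is $\tau+u+g$. Among the sites of a block of scale $h$, choose a maximal set of centers with mutual $D$-distances at least $2^h$. Assign each site of the block to a center at $D$-distance less than $2^h$. The sites assigned to one center form a \emph{cell} $C$, of scale $h_C=h$.

Each site lies in exactly one cell of each level. If $i\in C$, then
\begin{equation}\label{E:depth}
u+g<h_C-t(i)\le2u+g.
\end{equation}
By (P), a cell has $O(2^{h_C-t})$ sites of class $t$, and so $|C|=O(2^{2u+g})$. The \emph{load} of a set $T$ in $C$ is
\[
\eta_C(T)=u\cdot\omega(T\cap C)/2^{h_C}.
\]
A single site has load at most $u2^{-u-g-1}$ in its cell of level $k$. Its loads over all levels add up to at most $2^{-g}\le1/(2\lambda)$.

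The factor $u$ in the load reflects the critical exponent: a dense cell is also dense at about $u$ smaller scales, and each of these contributes to the energy.

\begin{lemma}\label{L:load}
Let $T$ be feasible and $2$-independent. Then $\eta_C(T)=O(1)$ for every cell $C$. In the single-class case, moreover, $\sum_C\eta_C(T)|T\cap C|=O(|T|)$.
\end{lemma}
\begin{proof}
Let $h\le h_C$ be an integer that exceeds all classes in $T\cap C$. By (P), $C$ splits into $O(2^{h_C-h})$ parts of $D$-diameter $O(2^h)$. By Cauchy--Schwarz,
\begin{equation}\label{E:cs}
\frac{\omega(T\cap C)^2}{2^{h_C}}=O(2^{-h})\sum_{i,j\in T\cap C:\ D(i,j)=O(2^h)}w_iw_j,
\end{equation}
where the sum includes $i=j$, with $D(i,i)=0$. Let $[\tau-u,\tau)$ be the block of $C$. Sum (\ref{E:cs}) over the integers $h\in(\tau+u/2,\tau+u]$, of which there are at least $u/2$. This gives
\[
\eta_C(T)\,\omega(T\cap C)=O(1)\sum_{i,j\in T\cap C}\frac{w_iw_j}{\max\{D(i,j),2^{\tau+u/2}\}}.
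\]
The far pairs contribute $O(w(T\cap C))$, by Lemma~\ref{L:far}. For the other pairs, fix the longer link $j$. By (P) and $2$-independence, the links $i$ of any one class with $w_i\le w_j$ and $D(i,j)<w_j$ have total size $O(w_j)=O(2^\tau)$. There are $u$ classes, so these pairs contribute $O(u2^{-u/2})\,w(T\cap C)$. Hence $\eta_C(T)=O(1)$.

If all links have class $t$, sum (\ref{E:cs}) over $h\in(t+u/2,t+u]$ instead, and then over all cells. These ranges of $h$ are disjoint for different levels. Hence
\[
\sum_C\eta_C(T)\,\omega(T\cap C)=O(w(T)+E(T)).
\]
This is $O(w(T))$ by Lemma~\ref{L:far}. Now divide by $2^t$.
\end{proof}

\subsection{Thick and Thin Sets}

Call a cell \emph{low} if $u\le\kappa_1$, and \emph{high} otherwise. A \emph{piece} is the set of sites of one class $t$ in one high cell $C$. With $z=2^{h_C-t}$, a piece has $O(z)$ sites.

Fix $\kappa\ge\kappa_1$. A set $T$ \emph{crowds} a piece if it contains more than $\max\{H,2^{-\kappa}z\}$ of its sites. We call $T$ \emph{$\kappa$-thin} if it crowds no piece. We call $T$ \emph{$\kappa$-thick} if it is nonempty and each of its members lies in a piece that $T$ crowds.

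Thin sets have small loads. Indeed, $z>2^u$ and a cell has at most $u\le H$ classes, so
\begin{equation}\label{E:thin}
\eta_C(T)\le H^3\,2^{-\min\{u,\kappa\}}\qquad\text{for $\kappa$-thin $T$ and high $C$.}
\end{equation}
Thick sets, on the other hand, have short descriptions.

\begin{lemma}\label{L:count}
Every $\kappa$-thick set has more than $H$ members, and there are at most $2^{3\kappa x}$ such sets with $x$ members.
\end{lemma}
\begin{proof}
The first statement is immediate. Each site lies in at most $q$ pieces, so a set of $x$ sites crowds at most $qx/H$ pieces. These can be chosen in at most $(qn+1)^{qx/H}\le2^{qx}$ ways. Their union contains the set and has $O(q2^\kappa x)$ sites. This leaves $(O(q2^\kappa))^x$ choices for the set, and $\kappa\ge10q$.
\end{proof}

The next lemma reduces statements about all sets to statements about thick and thin ones.

\begin{lemma}\label{L:peel}
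Let $S$ be a set of sites, and designate one member of each $\kappa$-thick subset of $S$. Then $S$ can be partitioned into a $\kappa$-thin set $X$ and an ordered set $Y$, such that each $i\in Y$ is the designated member of a set that contains all later members of $Y$.
\end{lemma}
\begin{proof}
Start with $T=S$ and repeat the following until $T$ is empty. If $T$ is $\kappa$-thick, move its designated member to the end of $Y$. Otherwise, some member of $T$ lies in no piece crowded by $T$; move it to $X$.

The claim about $Y$ is clear. Consider the first time that a member of a given piece moves to $X$. At that time $T$ does not crowd the piece, and $T$ contains all members of the piece that will ever enter $X$. So $X$ does not crowd the piece.
\end{proof}

\subsection{The Graph}

The deterministic part of the graph is a member of the family of \cite{HT15}. Let $\cG_f$ join links $i,j$ with $w_i\le w_j$ when
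\[
D(i,j)\le\gamma\,w_i\,\varphi(w_j/w_i),\qquad\text{where }\varphi(x)=\min\{x^{1-1/K},n^2\}.
\]
Links with the same site are adjacent in $\cG_f$. The following bound adapts the argument of \cite[Thm.~1]{HT15}.

\begin{lemma}\label{L:det}
Every $2$-independent set $T$ spans $O(q^{3/2}|T|)$ edges of $\cG_f$, and $O(|T|)$ edges in the single-class case.
\end{lemma}
\begin{proof}
Fix $i\in T$ and one of its two nodes. Consider the neighbors $j\in T$ of $i$ for which $x_j=w_j/w_i\ge1$ and $d(i,j)$ is attained at that node. For two of them with $x_k\le x_j$, we have $2l_k<d(j,k)\le2(\gamma w_i\varphi(x_j))^{1/\alpha}$, that is, $x_k<\gamma\varphi(x_j)$.

So all but the longest have $x_j<\gamma n^2$. Also, $x_j\ge\gamma^{2K}$ implies $\log x_k\le(1-\frac1{2K})\log x_j$. Thus only $O(Kq)$ of these neighbors have $x_j\ge\gamma^{2K}$.

The rest lie in $O(K\log\gamma)$ classes. They satisfy $D(i,j)\le\gamma w_j$, so by (P) there are $O(\gamma)$ of them in each class. The total is $O(Kq+K\gamma\log\gamma)=O(q^{3/2})$, and it is $O(\gamma)=O(1)$ for a single class.
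\end{proof}

The random part consists of one graph $G_C$ on each cell $C$. For distinct $i,j\in C$, put $\pi_C(i,j)=\Lambda\max\{\eta_C(\{i\}),\eta_C(\{j\})\}$. Let $\pi_C(T)$ be the sum of these numbers over the unordered pairs in $T\cap C$. Then
\begin{equation}\label{E:pi}
\frac\Lambda2\sum_{i\in T\cap C}\eta_C(T\setminus\{i\})\le\pi_C(T)\le\Lambda\,\eta_C(T)\,|T\cap C|.
\end{equation}
Let $\pi^b(T)$ be the sum of $\pi_C(T)$ over the cells with $u>\kappa_b$.

\begin{lemma}\label{L:random}
There are graphs $G_C$ with the following properties, where $r$ denotes a positive integer.
\begin{enumerate}
\item[(R1)] If $T\subseteq C$ is independent in $G_C$, then $\pi_C(T)\le|T|\ln(10|C|)$.
\item[(R2)] If $\emptyset\ne T\subseteq C$ and $\big(\frac{3\pi_C(T)}{r|T|}\big)^r\le\frac{|T|}{30|C|}$, then $T$ spans fewer than $r|T|$ edges of $G_C$.
\item[(R3)] If $T$ is $\kappa_1$-thick and independent in every $G_C$, then $\pi^1(T)<5\kappa_1|T|$.
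\item[(R4)] Let $1\le b\le a\le q$. If $T$ is $\kappa_a$-thick and $\big(\frac{3\pi^b(T)}{r|T|}\big)^r\le2^{-5\kappa_a}$, then $T$ spans fewer than $r|T|$ edges in the cells with $u>\kappa_b$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put each pair $ij$ into $G_C$ independently, with probability $1-\exp(-\pi_C(i,j))\le\pi_C(i,j)$. In (R2) and (R4) it suffices to consider the least admissible $r$ for each $T$.

For a fixed cell, (R1) fails with probability at most $\sum_{x\ge1}|C|^x(10|C|)^{-x}=1/9$. By the tail bound, (R2) fails with probability at most $\sum_{x\ge1}(3|C|/x)^x(x/(30|C|))^x=1/9$.

Now condition each $G_C$, separately, on (R1) and (R2). The graphs remain independent. A set of $x$ sites meets at most $qx$ cells, so the conditioning multiplies the probability of any event about the edges inside that set by at most $2^{qx}$.

Before conditioning, a given $\kappa_a$-thick set of size $x$ violates a given instance of (R4) with probability at most $2^{-5\kappa_ax}$. The same holds for (R3), with $a=1$. By Lemma~\ref{L:count}, the probability after conditioning that (R3) or (R4) fails is at most $(q^2+1)\sum_{x>H}2^{-\kappa_1x}<1$.
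\end{proof}

Our graph $G$ joins two links if they are adjacent in $\cG_f$, or if their sites are adjacent in some $G_C$.

\subsection{Feasibility of Independent Sets}

In this subsection the implied constants do not depend on $A$. We first show that independent sets have small loads, even when these are summed over all levels. We then bound the energy in terms of the loads. Put
\[
F(T)=\sum_C\eta_C(T)\,\omega(T\cap C)=\sum_C u\cdot\omega(T\cap C)^2/2^{h_C}.
\]

\begin{lemma}\label{L:F}
If $T$ is independent in $G$, then $F(T)=O(w(T)/\lambda)$, and $\eta_C(T)=O(1/\lambda)$ for every cell $C$.
\end{lemma}
\begin{proof}
Let $C$ be low, and let $x=|T\cap C|$. If $x\ge2$, then (\ref{E:pi}) and (R1) give $\frac\Lambda2(x-1)\eta_C(T)\le x\ln(10|C|)$. Allowing also for $x\le1$, we get
\[
\eta_C(T)=O\big((u+g)/\Lambda+u2^{-u}/\lambda\big).
\]
These bounds sum to $O(1/\lambda)$ over the low levels. So the low cells contribute $O(w(T)/\lambda)$ to $F(T)$.

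Let $F'$ denote the contribution of the high cells. Every $\kappa_1$-thick $T'\subseteq T$ has a member $i$ with
\[
\sum_{\text{high }C\ni i}\eta_C(T')\le1/\lambda.
\]
Otherwise, after subtracting the load of $i$ itself, every such sum would exceed $1/(2\lambda)$. Then (\ref{E:pi}) would give $\pi^1(T')\ge\Lambda|T'|/(4\lambda)=5\kappa_1|T'|$, contrary to (R3).

Designate such a member, and split $T$ into $X$ and $Y$ by Lemma~\ref{L:peel}. Charging each pair in $Y$ to its earlier member gives $F'(Y)\le2\omega(Y)/\lambda$. By (\ref{E:thin}), $F'(X)\le qH^{-7}\omega(X)\le\omega(X)/\lambda$. Finally, $F'(T)\le2F'(X)+2F'(Y)$.

The bound on $\eta_C(T)$ follows by applying the bound on $F$ to $T\cap C$.
\end{proof}

\begin{proposition}\label{P:feasible}
If $A$ is large enough, every independent set of $G$ is feasible.
\end{proposition}
\begin{proof}
Let $T$ be independent. By Corollary~\ref{C:energy}, it suffices to show that $E(T)=O(1/A+1/n)\,w(T)$. Write each pair as $i,j$ with $w_i\le w_j$. The pairs with $D(i,j)\ge n^2w_i$ contribute $O(w(T)/n)$, and we ignore them from now on.

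The \emph{scale} of a pair is $h=\lceil\log D(i,j)\rceil$. Put $x=h-t(i)$ and $y=h-t(j)$, so that $y\le x<H$. Since $i,j$ are not adjacent in $\cG_f$, we have $x/K+(1-1/K)y>g+2$. Consequently,
\begin{equation}\label{E:xy}
x-g>2,\qquad\text{and}\qquad x-g>(K-1)|y|\ \text{ if }y<0.
\end{equation}

For an integer $h$ and a level $k$, let $T_{h,k}=\{i\in T:2u\le h-t(i)-g<4u\}$. By (\ref{E:xy}), the shorter link of a pair of scale $h$ lies in some $T_{h,k}$. The set $T_{h,k}$ meets at most three blocks of level $k$. By (\ref{E:depth}), each level-$k$ cell that meets it has $0\le h-h_C<3u$. By (P), those of these cells that come within $D$-distance $O(2^h)$ of a given point satisfy
\begin{equation}\label{E:volume}
\textstyle\sum_C2^{h_C}=O(2^h).
\end{equation}
Combining this with Lemma~\ref{L:F}, we get for every link $j$ that
\begin{equation}\label{E:density}
2^{-h}\,w\big(\{i\in T_{h,k}:D(i,j)\le2^h\}\big)=O\big(1/(\lambda2^k)\big).
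\end{equation}

\emph{Pairs with $y<g+2$.} Fix $j$ and $y$, and hence $h$, and sum (\ref{E:density}) over $k$. The influence on $j$ from these pairs is $O(1/\lambda)$ if $y\ge0$. If $y<0$, then by (\ref{E:xy}) only levels with $4u>(K-1)|y|$ occur, and the influence is $O(1/(\lambda K|y|))$. Since $|y|\le H$, these pairs contribute $O((g+q/K)/\lambda)\,w(T)$ to the energy.

\emph{Pairs with $y\ge g+2$.} Here $j\in T_{h,k}$ and $i\in T_{h,k'}$ for some $k\le k'$. Let $E_{h,k,k'}$ be the contribution of such pairs of scale $h$.

By (\ref{E:density}), the terms with $k'>k+\log q$ sum to $O(1)\sum_{h,k}w(T_{h,k})/(\lambda q2^k)$. This is $O(w(T)/\lambda)$, because there are $q$ levels and each link lies in $T_{h,k}$ for $2^{k+1}$ values of $h$.

For the remaining terms, put $\theta_C=\omega(T\cap C)/2^{h_C}$. Let $F_{h,k}$ be the sum of $\theta_C^22^{h_C}$ over the level-$k$ cells that meet $T_{h,k}$. Each cell is counted for at most $3u$ values of $h$, so $\sum_{h,k}F_{h,k}\le3F(T)$. Using $2\theta_C\theta_{C'}\le\theta_C^2+\theta_{C'}^2$ and then (\ref{E:volume}), we get
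\[
E_{h,k,k'}=O(2^{-h})\sum_{C,C'}\theta_C\theta_{C'}2^{h_C+h_{C'}}=O(F_{h,k}+F_{h,k'}).
\]
The sum is over cells $C$ and $C'$ that are counted in $F_{h,k}$ and $F_{h,k'}$, respectively, and lie within $D$-distance $O(2^h)$ of each other. So the terms with $k'\le k+\log q$ sum to $O(\log q)F(T)=O(w(T)\log q/\lambda)$.

In the general case, the total is $O((\log q+q/K)/\lambda)\,w(T)=O(w(T)/A)$. In the single-class case $x=y$, so only pairs of the second kind with $k=k'$ occur. The total is then $O(F(T))=O(w(T)/A)$.
\end{proof}

\subsection{Coloring Feasible Sets}

We now fix $A$. We split a feasible set by repeated use of Lemma~\ref{L:peel} and give each part its own colors. Later parts have longer descriptions, but they are also thinner, and the two effects nearly cancel in (R4).

\begin{proposition}\label{P:color}
Every feasible set can be colored in $G$ with $O(q^{5/2})$ colors, and with $O(q)$ colors in the single-class case.
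\end{proposition}
\begin{proof}
By Fact~\ref{F:split}, we may assume that the feasible set $S$ is $2$-independent. Note that $\Lambda=O(q^{3/2})$ in general, and $\Lambda=O(q)$ for a single class.

\emph{Edges of $\cG_f$ and of low cells.} Let $T\subseteq S$. Apply (R2) to $T\cap C$ with $r=\lceil\max\{6\Lambda\eta_C(T),\log(30|C|)\}\rceil$. It shows that $T$ spans $O(\Lambda\eta_C(T)+u+g)\,|T\cap C|$ edges of $G_C$. There are $O(\log q)$ low levels, and $u+g$ sums to $O(q)$ over them. By Lemmas~\ref{L:load} and~\ref{L:det}, $T$ spans $O(q^{3/2}\log q)\,|T|$ edges in $\cG_f$ and the low cells together. For a single class, it spans $O(q)\,|T|$ such edges. It remains to count the edges of high cells.

\emph{The first part.} By (\ref{E:pi}) and Lemma~\ref{L:load}, every $T\subseteq S$ has $\pi^1(T)=O(\Lambda q|T|)$, and $\pi^1(T)=O(\Lambda|T|)$ for a single class. If $T$ is $\kappa_1$-thick, apply (R4) with $a=b=1$ and $r=\lceil\max\{6\pi^1(T)/|T|,5\kappa_1\}\rceil$. It follows that $G[T]$ has a vertex of degree $O(q^{5/2})$, or $O(q)$ for a single class. Designate such a vertex. Lemma~\ref{L:peel} splits $S$ into a set that can be colored with this many colors, and a $\kappa_1$-thin set $X_1$.

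\emph{The rest, for a single class $t$.} Let $T\subseteq X_1$, and let $C$ be a high cell that meets $T$. Put $x=|T\cap C|$ and $\xi=x/2^{h_C-t}$. Thinness gives $\xi\le H^{-9}$. So $\pi_C(T)/x\le\Lambda u\xi\le\xi^{1/2}$, while $x/|C|=\Omega(\xi)$. Hence (R2) applies with $r=3$. Summing over the levels, $T$ spans $O(q|T|)$ edges of $G$, and $X_1$ needs $O(q)$ colors.

\emph{The rest, in general.} Suppose that $X_a\subseteq S$ is $\kappa_a$-thin, and let $T\subseteq X_a$. Consider a cell with $\kappa_1<u\le\kappa_a$ that meets $T$. By (\ref{E:pi}) and (\ref{E:thin}),
\[
3\pi_C(T)/|T\cap C|\le3\Lambda H^32^{-u}\le2^{-u/2}.
\]
Since $|C|=O(2^{3u})$, (R2) applies with $r=7$. So these cells contribute $O(q|T|)$ edges.

If $\kappa_a\ge H$, there are no other high cells, and $X_a$ needs $O(q^{3/2}\log q)$ colors. Otherwise $a<q$, and the cells with $u>\kappa_a$ satisfy
\[
3\pi^a(T)/|T|\le3q\Lambda H^32^{-\kappa_a}\le2^{-\kappa_a/2}.
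\]
If $T$ is $\kappa_{a+1}$-thick, then (R4) applies with $r=10q$, because $10q\cdot\kappa_a/2=5\kappa_{a+1}$. So every $\kappa_{a+1}$-thick subset of $X_a$ contains a vertex of degree $O(q^{3/2}\log q)$ in that subset. Lemma~\ref{L:peel} now splits $X_a$ into a set that needs $O(q^{3/2}\log q)$ colors, and a $\kappa_{a+1}$-thin set $X_{a+1}$.

We reach $\kappa_a\ge H$ after $O(q/\log q)$ rounds. The total number of colors is therefore $O(q^{5/2})$.
\end{proof}

Propositions~\ref{P:feasible} and~\ref{P:color} prove the upper bounds in Thms.~\ref{T:main} and~\ref{T:equi}.

\section{General Metric Spaces}\label{S:general}

Without (P), we spend $\log n$ bits per link, and a plain union bound suffices. We combine it with the partition into well-separated length classes of \cite{H12}. This gives the upper bounds in Thm.~\ref{T:sub}.

\begin{proposition}
In every metric, a set of $n$ links has a refinement of tightness $O(\log^2n)$. An equilength set has one of tightness $O(\log n)$.
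\end{proposition}
\begin{proof}
Assume that $n$ is large. Group the classes by their residues modulo $\lceil2\log n\rceil+1$, and join all links of different groups. There are $O(\log n)$ groups, and an equilength set meets $O(1)$ of them. So it suffices to achieve tightness $O(\log n)$ within one group.

Join the pairs that are not $2$-independent. Join the pairs of different classes with $D(i,j)\le n^2\min\{w_i,w_j\}$. Join each remaining pair of equal class $t$ independently with probability $1-\exp(-\pi_{ij})$, where $\pi_{ij}=A2^t\log n/D(i,j)$ and $A$ is a large constant. Let $\pi(T)$ be the sum of $\pi_{ij}$ over the pairs in $T$.

By a union bound, with positive probability every nonempty $2$-independent set $T$ of a single class has two properties. If it is independent, then $\pi(T)\le|T|\ln(10n)$. In any case, it spans at most $6\pi(T)+|T|\log(10n)$ edges. Fix such an outcome.

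In an independent set $T$, pairs of equal class contribute $O(w(T)/A)$ to the energy, and the other pairs contribute $O(w(T)/n)$. So independent sets are feasible, by Corollary~\ref{C:energy}.

Now let $T$ be feasible and $2$-independent. By Lemma~\ref{L:far}, $T$ spans $O(|T|\log n)$ edges within classes. A link $i$ has at most two neighbors of higher classes in $T$. Indeed, such neighbors have size at least $n^2w_i$, so two of them near the same node of $i$ would not be $2$-independent. Hence $T$ needs $O(\log n)$ colors, and Fact~\ref{F:split} completes the proof.
\end{proof}

\section{Limitations of Arbitrary Graphs}\label{S:limits}

Throughout this section, $G$ is a refinement of tightness at most $\rho$, where $\rho\ge2$. We assume nothing else about it.

\subsection{Links of Arbitrary Lengths}

We prove the lower bound of Thm.~\ref{T:main}. A long link can be overwhelmed from any one of $\Theta(\log\log n)$ ranges of distances. We show that its non-neighbors can cover only $O(\rho)$ of these ranges, in a fractional sense. A random chain of nested links then contains a large clique, and the chain is feasible.

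\mypara{The instance}
Let $\alpha=m$. Let $a$ range over the integers from a large constant $a_0$ to $M$, and put $u_a=4^a$, $J=4^M$ and $R=2^{4J}$. For each point $y\in\Z^m\cap[-2R,2R]^m$ and each $\tau\in\{0,\dots,4J\}$, the set $L$ contains a link of length $2^\tau$ with receiver $y$, pointing in a fixed direction. Then $n=|L|=2^{\Theta(J)}$, so $M=\Theta(\log\log n)$. Also, $\Delta=R\le n$.

Let $Z(r)=\{z\in\Z^m:r\le|z|\le3r/2\}$, which has $\Theta(r^m)$ points for large $r$. Consider a link $j$ with $l_j\ge2^{3u_a}$. A point is \emph{$(j,a)$-covered} if it lies within distance $l_i$ of $r_i$ for some non-neighbor $i$ of $j$ with
\begin{equation}\label{E:range}
2^{-3u_a}\le l_i/l_j\le2^{-2u_a}.
\end{equation}
For an integer $s\in(u_a/2,u_a]$, let $\phi_{a,s}(j)$ be the fraction of the \emph{shell} $r_j+Z(2^{-s}l_j)$ that is $(j,a)$-covered. Let $\phi_a(j)$ be the average of $\phi_{a,s}(j)$ over these $s$. Put $\phi_a(j)=0$ if $l_j<2^{3u_a}$.

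\begin{claim}\label{C:cover}
Every link $j$ has $\sum_a\phi_a(j)=O(\rho)$.
\end{claim}
\begin{proof}
Write $B(y,r)$ for a Euclidean ball. For each $a$ and $s$, consider the non-neighbors $i$ of $j$ that satisfy (\ref{E:range}) and cover a point of the shell. By Vitali's covering lemma, they contain a family $V_{a,s}$ such that the balls $B(r_i,3l_i)$ are disjoint and the balls $B(r_i,9l_i)$ contain all covered points of the shell. As $l_i\ge1$, counting lattice points gives
\[
w(V_{a,s})=\Omega\big(\phi_{a,s}(j)\,(2^{-s}l_j)^m\big).
\]
The links in $V_{a,s}$ are much shorter than the gaps between shells. So the balls $B(r_i,3l_i)$ are disjoint across all the families.

Sample each link of $V_{a,s}$ independently with probability $c/u_a$, where $c$ is a small constant. Order all the links by increasing length. Keep a sampled link if the total influence on it from its sampled predecessors is at most $\varepsilon$. The set $S$ of kept links is feasible, by Lemma~\ref{L:order}.

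Let $i\in V_{a,s}$, and let $i'$ be a predecessor of $i$. By (\ref{E:range}), $i'$ belongs to a family $V_{a',s'}$ with $a'\ge a$, so it is sampled with probability at most $c/u_a$. Since the balls are disjoint, $d(i,i')\ge\frac23|r_i-r_{i'}|$, and hence
\[
I(i',i)=O(1)\int_{B(r_{i'},3l_{i'})}|y-r_i|^{-m}\,dy.
\]
These domains are disjoint and lie in $\{y:l_i\le|y-r_i|\le l_j\}$. So the influences of all predecessors sum to $O(\log(l_j/l_i))=O(u_a)$, and the expected influence of the sampled ones is $O(c)$. By Markov's inequality, for small $c$ the link $i$ is kept with probability at least $c/(2u_a)$. It follows that
\[
\mathbb{E}\sum_{i\in S}\frac{w_i}{D(s_i,r_j)}=\Omega(1)\sum_a\sum_s\frac{\phi_{a,s}(j)}{u_a}=\Omega\Big(\sum_a\phi_a(j)\Big).
\]

On the other hand, $S$ splits into $\rho$ independent sets. Each of them remains independent, and hence feasible, when $j$ is added. By Lemma~\ref{L:near}, the sum over $S$ is always at most $2^\alpha\rho$.
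\end{proof}

\begin{proof}[Proof of the lower bound in Thm.~\ref{T:main}]
Choose $x\in\Z^m\cap[-R,R]^m$ and $\tau\in\{1,\dots,J\}$ uniformly at random. For each $a$, put $\ell_a=2^{\tau+3u_a}$. Choose an integer $s\in(u_a/2,u_a]$ uniformly, and then $z\in Z(2^{-s}\ell_a)$ uniformly. Let $j_a$ be the link of length $\ell_a$ with receiver $x-z$.

The links $j_a$ form a feasible set. To see this, let $b<a$. Both nodes of $j_b$ are within $2\ell_b\le2^{1-9u_a/4}\ell_a$ of $x$, while both nodes of $j_a$ are at least $2^{-u_a}\ell_a$ away from $x$. So the shorter links have total influence at most $a\,2^{m(1-5u_a/4)}\le\varepsilon$ on $j_a$, and Lemma~\ref{L:order} applies.

Call $a$ \emph{bad} if $x$ is $(j_a,a)$-covered. For $b<a$, the lengths of $j_b$ and $j_a$ satisfy (\ref{E:range}), and $x$ is within distance $\ell_b$ of the receiver of $j_b$. So if $a$ is not bad, then $j_a$ is adjacent to every $j_b$ with $b<a$. The links with indices that are not bad thus form a feasible clique, and there are at most $\rho$ of them.

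Finally, summing over the possible values of $j_a$ gives
\[
\Pr[a\text{ is bad}]\le\frac1{J(2R+1)^m}\sum_{j\in L}\phi_a(j).
\]
Since $|L|=O(J(2R+1)^m)$, Claim~\ref{C:cover} shows that the expected number of bad indices is $O(\rho)$. Hence $M-a_0=O(\rho)$.
\end{proof}

\subsection{Links of Equal Length}

Let $\alpha\le m$, and let $R$ be a power of two. The \emph{grid} has $N=R^m$ parallel links of a common size $w\le2^{-\alpha}$, with senders at the points of $\{1,\dots,R\}^m$. Put
\[
\Gamma=\sum_{s=0}^{\log R}2^{s(m-\alpha)}.
\]
This is $\Theta(\log N)$ if $\alpha=m$, and $\Theta(N^{1-\alpha/m})$ if $\alpha<m$.

\begin{lemma}\label{L:grid}
In the grid, every influence is $O(w)$, and the total influence on any link is $O(w\Gamma)$. Every feasible set has $O(N/(w\Gamma))$ links.
\end{lemma}
\begin{proof}
We have $\frac12|s_i-s_j|\le d(i,j)\le|s_i-s_j|$. This gives the first two bounds, and shows that all pairs are far.

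Let $T$ be feasible, and cut the grid into cubes of side $2^s$. By Cauchy--Schwarz, at least $|T|^22^{sm}/N-|T|$ ordered pairs of distinct links of $T$ share a cube. Summing over $s$ with weights $2^{-s\alpha}$ gives
\[
\Gamma|T|^2/N=O\big(|T|+E(T)/w^2\big).
\]
By Lemma~\ref{L:far}, the right side is $O(|T|/w)$.
\end{proof}

We use the following theorem of Alon.

\begin{fact}[\cite{A96}]\label{F:alon}
A graph with $v$ vertices and average degree $t\ge1$, in which every neighborhood is $\rho$-colorable, has an independent set of size $\Omega(v\log t/(t\log(\rho+1)))$.
\end{fact}

By monotonicity and Tur\'an's theorem, the same bound holds when $t\ge3$ is only an upper bound on the degrees. We apply it to show that $G$ has many edges inside every large set. A random sample of the grid then has no large independent set, although most of the sample is feasible.

\begin{proof}[Proof of the lower bounds in Thms.~\ref{T:equi} and~\ref{T:sub}]
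We show that $\rho\log^2\rho=\Omega(\log\Gamma)$, which implies both bounds. We may assume that $N$ is large and $\rho\le\log\Gamma$.

Take $w=c\,\Gamma^{-3/4}$ for a small constant $c$, and put $k=\lfloor N/\Gamma^{1/4}\rfloor$. By Lemmas~\ref{L:order} and~\ref{L:grid}, every set of at most $\Gamma^{1/2}$ links is feasible, and every independent set has $O(k)$ links. Put
\[
\sigma=(50\rho)^{-2},\qquad\delta=\frac{c_1\log\Gamma}{k\log\rho},\qquad b=\Big\lfloor\frac k{4\rho}\Big\rfloor,
\]
where $c_1$ is a small constant.

For every set $Y$ of at least $\sigma N$ links, $G[Y]$ has a vertex of degree at least $t=\delta|Y|$. Suppose not. Since $\Gamma^{1/8}\le t\le\Gamma^{1/2}$, all neighborhoods in $G[Y]$ are feasible, and hence $\rho$-colorable. Fact~\ref{F:alon} then gives an independent set of size $\Omega(\log\Gamma/(\delta\log\rho))=\Omega(k/c_1)$. This is impossible for small $c_1$.

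Given an independent set $U$, run the procedure of Kleitman and Winston. Start with $Y=L$ and $W=\emptyset$. While $|Y|\ge\sigma N$, take the first vertex of maximum degree in $G[Y]$ and delete it from $Y$. If it lies in $U$, add it to $W$ and delete its neighbors from $Y$ as well. At the end,
\[
W\subseteq U\subseteq W\cup Y,\qquad|Y|<\sigma N,\qquad|W|\le\ln(1/\sigma)/\delta+1,
\]
and $Y=Y(W)$ is determined by $W$.

Now draw $k$ links independently and uniformly at random. Call a draw \emph{good} if its link is drawn only once and receives influence at most $\varepsilon$ from the other links drawn. By Markov's inequality, a draw fails to be good with probability at most $k/N+O(w\Gamma k/(\varepsilon N))$, which is at most $1/4$ for small $c$. So with probability at least $1/2$, at least $k/2$ draws are good. They form a feasible set, which contains an independent set $U$ of at least $2b$ links.

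Suppose that $\ln(1/\sigma)/\delta+1\le b$. Whenever such a $U$ exists, some at most $b$ draws form a set $W$ for which $b$ other draws fall in $Y(W)$. Each of these two sets of draws can be chosen in at most $(3k/b)^b\le(24\rho)^b$ ways. So this event has probability at most $((24\rho)^2\sigma)^b<1/2$, a contradiction.

Hence $\ln(1/\sigma)/\delta=\Omega(k/\rho)$, which says that $\rho\log^2\rho=\Omega(\log\Gamma)$.
\end{proof}

\subsection{Distance-Based Graphs}

Finally, we show that the graphs $\cG_f$ alone cannot come close to Thm.~\ref{T:main}.

\begin{proposition}\label{P:gf}
Let $\alpha=m$, and let $f$ be a function, possibly depending on $n$, such that $\cG_f(L)$ is a refinement for every set $L$ of at most $n$ links in $\R^m$. Then $\cG_f$ has a feasible clique of $\Omega(\log n/\log\log n)$ links of equal length.
\end{proposition}
\begin{proof}
Take a grid with $\Theta(n)$, and at most $n$, links of length $1/(2f(1)+2)$. It is $f$-independent, and hence feasible. By Lemma~\ref{L:grid}, $f(1)^m=\Omega(\log n)$.

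Now take a grid of $N=R^m$ links of size $w=c/\log N$, for a small constant $c$. It is feasible by Lemmas~\ref{L:order} and~\ref{L:grid}. It is a clique in $\cG_f$ if $R\sqrt m\le f(1)w^{1/m}$. This holds for some $N=\Theta(\log n/\log\log n)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{A96} N.~Alon. Independence numbers of locally sparse graphs and a Ramsey type problem. \emph{Random Structures \& Algorithms} 9, 1996.
\bibitem{AS07} N.~Alon and B.~Sudakov. On graphs with subgraphs having large independence numbers. \emph{Journal of Graph Theory} 56:149--157, 2007.
\bibitem{ALPP} C.~Avin, Z.~Lotker, F.~Pasquale and Y.-A.~Pignolet. A note on uniform power connectivity in the SINR model. arXiv:0906.2311, 2009.
\bibitem{E62} P.~Erd\H{o}s. On circuits and subgraphs of chromatic graphs. \emph{Mathematika} 9, 1962.
\bibitem{H12} M.~M.~Halld\'orsson. Wireless scheduling with power control. \emph{ACM Transactions on Algorithms} 9, 2012. arXiv:1010.3427.
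\bibitem{HT15} M.~M.~Halld\'orsson and T.~Tonoyan. How well can graphs represent wireless interference? \emph{STOC} 2015. Theorem numbers refer to arXiv:1411.1263.
\bibitem{HT17} M.~M.~Halld\'orsson and T.~Tonoyan. Universal framework for wireless scheduling problems. arXiv:1705.10104, 2017.
\bibitem{HT18} M.~M.~Halld\'orsson and T.~Tonoyan. Effective wireless scheduling via hypergraph sketches. arXiv:1806.10964, 2018.
\bibitem{KS86} R.~Kerman and E.~Sawyer. The trace inequality and eigenvalue estimates for Schr\"odinger operators. \emph{Annales de l'Institut Fourier} 36, 1986.
\bibitem{K11} T.~Kesselheim. A constant-factor approximation for wireless capacity maximization with power control in the SINR model. \emph{SODA} 2011. arXiv:1007.1611.
\bibitem{KW82} D.~J.~Kleitman and K.~J.~Winston. On the number of graphs without 4-cycles. \emph{Discrete Mathematics} 41, 1982.
\end{thebibliography}

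\end{document}
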